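\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\fh}{\widehat f}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Square-Root Loss Attains the Optimal Conditional Risk\\ Without a Variance Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
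We study how well a regression function can be learned on the region where the noise is small, when the noise level $\sigma(x)$ is an arbitrary unknown function of the covariates. For every bounded hypothesis class, every atomless design, and conditionally symmetric unimodal noise, we determine the minimax risk on $\{\sigma(x)\le s\}$ up to logarithmic factors in the sample size. It is $\sup_{T\ge s}(s/T)^{3/2}\eps_n(T)^2$, where $\eps_n(T)^2$ is the classical rate under constant noise level $T$. The optimum is attained by empirical risk minimization over a net, with a smoothed square root of the absolute residual as the loss. In pseudo-dimension $d$ no net is needed, and the rate is $(d/n)^{3/4}$ however large the variances are. If the class is also convex, iterating weighted least squares reaches this rate. Weighted ERM with a convex loss and separately learned weights is polynomially worse. For unbounded classes of finite pseudo-dimension, we find the optimal tail bound for the error measured in units of $\sigma(x)$.
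\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) with the squared loss treats all observations alike. If the noise level $\sigma(x)$ varies with the input, the noisiest observations then limit its accuracy even where the data are reliable. Zhang et al.\ \cite{source} proposed to measure this effect by the excess risk conditional on the low-variance region. Multiplied by the mass of that region, this is
\begin{equation}\label{eq:risk}
R_s(f)=\E_x\big[(f(x)-f^*(x))^2\,\ind\{\sigma(x)\le s\}\big].
\end{equation}
They improve the bound on $R_s$ by estimating $\sigma^2$ on one sample and running least squares with weights $1/\widehat\sigma^2$ on another.

Their guarantee requires $\sigma^2$ to lie in a known class of finite pseudo-dimension. It also deteriorates in proportion to the largest variance $\sbar^2$, and it comes with no lower bound for regression. This leaves a basic question open. How much accuracy on the low-variance region can be had when \emph{nothing} is known about $\sigma$, so that neither the weights nor the region can be learned?

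We answer it for every class $\F$ of functions with values in $[-1,1]$. Let $\eps_n(T)^2$ be the minimax rate of $\F$ under Gaussian noise of constant standard deviation $T$. For $1\le s\le\sbar\le\infty$, the minimax value of $R_s$ is, up to logarithmic factors in $n$,
\begin{equation}\label{eq:formula}
\sup_{s\le T\le\sbar}\Big(\frac sT\Big)^{3/2}\eps_n(T)^2 .
\end{equation}
One fixed loss attains it for all classes:
\[
\big(s^2+(y-f(x))^2\big)^{1/4},\qquad\text{a smoothed version of }\sqrt{|y-f(x)|}.
\]

The analysis in \cite{source} chooses weights that balance the two sides of a Bernstein condition. The square-root loss supplies weights by itself. Take $s=1$, Gaussian noise with $\sigma\ge1$, and $g=f-f^*$. The excess loss has mean of order $A=\E[g^2\sigma^{-3/2}]$, and up to a logarithm its variance is at most $B=\E[g^2\sigma^{-1}]$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
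B\le A^{2/3}\,\|g\|^{2/3}.
\end{equation}
This Bernstein-type condition holds for every variance function. It involves two norms, and chaining in one while localizing in the other produces \eqref{eq:formula}.

\paragraph{Contribution}
\begin{itemize}\setlength\itemsep{0pt}
\item We prove \eqref{eq:formula}, with an upper and a lower bound for each individual class and design (Theorem~\ref{thm:main}).
\item In pseudo-dimension $d$, the price of an unknown variance function is the fourth root of the variance ratio, and the rate never falls behind $(d/n)^{3/4}$. For convex classes, $n$ rounds of weighted least squares suffice. Convex losses with separately learned weights cannot attain the rate (Theorems~\ref{thm:vc} and~\ref{thm:lower}, Table~\ref{tab}).
\item With no bound on the class or on the noise, the standardized error $|\fh-f^*|/\sigma$, truncated at one, can be made $\tilde O(\sqrt{d/n})$ in $L^q$ exactly when $q\le3/2$. We determine its whole tail (Theorem~\ref{thm:free}).
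\item When the noise level is random and independent of $x$, the same loss is near-optimal for every class and every Gaussian scale mixture with scales at least one (Theorem~\ref{thm:mix}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Procedure & Knowledge of $\sigma$ & Worst-case $R_1$ & Source\\
\midrule
Weighted least squares & exact & $\lesssim d/n$ & classical\\
Weighted least squares & accurate estimate from a model & $\lesssim\sbar^2d/n$ & \cite{source}\\
\midrule
Weighted least squares ($d=1$) & none & $\gtrsim\sbar^2/n$ & Theorem~\ref{thm:lower}\\
Weighted ERM, convex loss ($d=1$) & none & $\gtrsim\sbar/n$ & Theorem~\ref{thm:lower}\\
Any estimator & none & $\gtrsim\sbar^{1/2}d/n$ & Theorem~\ref{thm:lower}\\
Square-root ERM & none & $\lesssim\sbar^{1/2}d/n$ & Theorem~\ref{thm:vc}\\
\bottomrule
\end{tabular}
\caption{Bounds in pseudo-dimension $d$ for $1\le\sbar\le\sqrt{n/d}$, with logarithms omitted. In rows three and four the weights may use the covariates and an independent sample. The second row allows skewed noise but needs it bounded.}\label{tab}
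\end{table}

\section{Related Work}

We review work on estimated weights, work on variances that cannot be estimated, and the tools that we borrow.

\paragraph{Weighted least squares} In linear models, nonparametric estimates of a fixed variance function give asymptotically efficient weights \cite{carroll,robinson}. Finite-sample guarantees are known under a variance model, for linear regression \cite{baby} and for general classes \cite{source}. Baraud and Maillard \cite{bm} need no such model and treat general classes. Their bounds depend on an average of the noise moments, so they do not improve on the low-variance region.

\paragraph{Unstructured variances} Estimating a common mean from Gaussians with unrelated unknown variances was studied in \cite{cdkl}. Suppose that $m$ of the $n$ variances are at most one. Liang and Yuan \cite{ly} proved lower bounds using mixtures of two Gaussians. Compton and Valiant \cite{cv} matched them, with error $\tilde O((n/m^4)^{1/6})$ for $m\ge n^{1/4}$ and $\tilde O((n/m^4)^{1/2})$ for $\log n\ll m\le n^{1/4}$. Han, Shetty and Shkrob \cite{hss} adapt to the whole distribution of the variances by empirical Bayes.

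The closest work is by Compton and Schramm \cite{cs}. They treat linear regression with a well-conditioned sub-Gaussian design and symmetric unimodal errors \emph{independent of the covariates}. Using clipped absolute losses at many scales, they obtain the near-optimal error $\tilde O((nd^3/m^4)^{1/6})$ for $m\gg d^{3/4}n^{1/4}$. They also adapt to mixtures of symmetric log-concave errors, and they prove a barrier for convex M-estimators.

Our exponents are thus already visible in these parametric problems, and the two-Gaussian mixture in our lower bounds comes from this literature. What we add is the formula for arbitrary classes, the arbitrary dependence of the noise on $x$, and the optimality of a single loss. The dependence on $x$ matters because the error of an estimator can concentrate on the low-variance region. The norm that controls the entropy is then very different from the norm that we want to bound.

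\paragraph{Entropy, tests and robust losses} The description of homoscedastic minimax rates by local entropy is due to Le Cam and Birg\'e \cite{lecam,birge}; see also \cite{yb}. The min--max form of the estimator in Section~\ref{sec:free} follows \cite{bbs,bm}. Hiding a nuisance function by randomizing it on small cells is the device of Robins and Ritov \cite{rr}. Our loss belongs to a family that is widely used in computer vision \cite{barron}, and minimizing such losses by iterative reweighting is classical \cite{huber}. That stationary points of nonconvex robust losses can be accurate is known from \cite{mbm}, among others.

\section{A Road Map}

\paragraph{Notation} The covariate $x\in\X$ has law $P$, and $\|\cdot\|$ is the norm of $L^2(P)$. The sample average is $\En$, and $n\ge3$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. A set is $\eps$-separated if its pairwise distances exceed $\eps$. An $\eps$-net is a maximal $\eps$-separated subset. The density of $N(0,a^2)$ is $\phi_a$. We assume the usual measurability conditions and that minima are attained.

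\paragraph{Problem setup} We observe $n$ independent copies of $(x,y)$, where $y=f^*(x)+\xi$ and $f^*\in\F$.

\begin{assumption}\label{ass}
Given $x$, the noise $\xi$ is symmetric and unimodal about zero. Its law may depend on $x$ in any way. We write $\sigma^2(x)=\E[\xi^2\mid x]\in[0,\infty]$.
\end{assumption}

This is assumed everywhere except in Proposition~\ref{prop:shape}. By Khintchine's theorem \cite{dj}, it means that we can write $\xi=SU$, where $S\ge0$ and $U$ is uniform on $[-1,1]$ and independent of $(x,S)$. Then $\E[S^2\mid x]=3\sigma^2(x)$. By \emph{Gaussian noise} we mean $\xi\mid x\sim N(0,\sigma^2(x))$.

\begin{definition}[Minimax conditional risk]
For fixed $\F$ and $P$, let $\M_n(s,\sbar)=\inf_{\fh}\sup\E R_s(\fh)$. The infimum is over all estimators. The supremum is over $f^*\in\F$ and all noise laws satisfying Assumption~\ref{ass} with $\sigma\le\sbar$.
\end{definition}

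\begin{definition}[Square-root ERM]
The square-root ERM at scale $s$ over a set $N\subseteq\F$ is
\[
\fh\in\argmin_{f\in N}\ \En\big(s^2+(y-f(x))^2\big)^{1/4}.
\]
\end{definition}

\begin{definition}[Homoscedastic rate]
Let $h(\eps)\in[0,\infty]$ be the logarithm of the largest size of a subset of $\F$ whose pairwise distances lie in $(\eps,4\eps]$. For real $m,T>0$, put
\[
\eps_m(T)=\sup\{\eps>0:\ m\eps^2\le T^2h(\eps)\},\qquad\sup\emptyset=0 .
\]
\end{definition}

The argument has three parts.
\begin{itemize}\setlength\itemsep{0pt}
\item Conditioning on $S$ gives the mean and variance of the excess loss, and hence a rigorous form of \eqref{eq:holder} (Lemma~\ref{lem:moments}). In finite pseudo-dimension, a standard deviation inequality finishes the proof.
\item For a general class, each level of a chaining argument is paid for by the homoscedastic rate at a different noise level $T$. This is the origin of the supremum in \eqref{eq:formula}.
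\item For the lower bound, we scatter a set of mass about $(s/T)^{3/2}$ and noise level $s$ through a background of noise level $T$. Such a set adds at most a constant factor to the information in the sample.
\end{itemize}

\section{Main Results}

We begin with bounded and unbounded classes of finite pseudo-dimension, and then turn to the general case. For pseudo-dimension $d\ge1$ and $\delta\in(0,1)$, put
\[
\tau=\frac{(d\log n+\log(1/\delta))\log n}{n}.
\]
For atomless $P$, let $\F_d$ be the class of functions into $[-1,1]$ that are constant on each of $d$ fixed cells of mass $1/d$. It is convex and has pseudo-dimension $d$.

\subsection{Bounded classes of finite pseudo-dimension}

\begin{theorem}[Risk bound for square-root ERM]\label{thm:vc}
Let $\F$ have values in $[-1,1]$ and pseudo-dimension $d$. Let $P$ be arbitrary and $\sigma\le\sbar$, where $\sbar\in[1,\infty]$. Put $r=\min\{\sbar^{1/2}\tau,\ \tau^{3/4}\}$. The following hold with probability at least $1-\delta$.
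\begin{enumerate}
\item[(i)] The square-root ERM at scale $1$ over $\F$ satisfies
\begin{equation}\label{eq:vc}
\E_x\bigg[\frac{(\fh(x)-f^*(x))^2}{(1+\sigma(x))^{3/2}}\bigg]\lesssim r .
\end{equation}
In particular, $R_s(\fh)\lesssim s^{3/2}r$ for all $s\ge1$ at once.
\item[(ii)] Suppose $\F$ is convex. Start from any $f_0\in\F$ and iterate
\[
f_{j+1}\in\argmin_{f\in\F}\sum_{i=1}^n w_{j,i}\,(y_i-f(x_i))^2,\qquad w_{j,i}=\big(1+(y_i-f_j(x_i))^2\big)^{-3/4}.
\]
For every $j\ge1$, the iterate $f_j$ satisfies \eqref{eq:vc} with $r+1/j$ in place of $r$.
\end{enumerate}
\end{theorem}

Neither procedure uses $P$, $d$, $\delta$ or $\sbar$. Since $r\ge1/n$, part (ii) needs at most $n$ calls to a weighted least-squares solver. The next theorem shows that the rate is optimal and that two-step reweighting misses it.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $P$ be atomless. The following hold already for Gaussian noise.
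\begin{enumerate}
\item[(i)] For $\F=\F_d$ and $1\le s\le\min\{\sbar,\sqrt{n/d}\}$,
\[
\M_n(s,\sbar)\gtrsim s^{3/2}\min\big\{\sbar^{1/2}d/n,\ (d/n)^{3/4}\big\}.
\]
\item[(ii)] Let $\F=\F_1$ and $1\le\sbar\le\sqrt n$. Let $\omega_i\ge0$ be weights, not all zero, computed from the covariates and an independent sample of any fixed size. Let $\Psi:\mathbb R\to\mathbb R$ be convex, and let $\fh$ be the smallest minimizer of $\sum_i\omega_i\Psi(y_i-\theta)$ over $\theta\in[-1,1]$. The worst case of $\E R_1(\fh)$ is at least $c\sbar/n$. For $\Psi(u)=u^2$ it is at least $c\sbar^2/n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Why the square root]
Here is an informal explanation. For a smoothed loss $|u|^\alpha$ and noise level $\sigma\gg1$, the curvature is of order $\sigma^{\alpha-2}$. Lowering $\alpha$ therefore suppresses noisy observations. The variance of the score is of order $\sigma^{2\alpha-2}+\sigma^{-1}$, where the second term comes from residuals that are small by accident. Below $\alpha=1/2$ that term dominates, so lowering $\alpha$ further reduces the curvature and no longer reduces the variance.
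\end{remark}

\subsection{Unbounded classes and vanishing noise}\label{sec:free}

If $\F$ is unbounded and $\sigma$ may approach zero, the problem has no natural scale. We then compare hypotheses in pairs and use their distance as the scale. Each observation votes for the nearer hypothesis, with a weight that decays like the derivative of the square-root loss:
\[
v(f,g)=\sgn\big(|y-f(x)|-|y-g(x)|\big)\bigg(\sqrt\tau+\frac{\min\{|y-f(x)|,|y-g(x)|\}}{|f(x)-g(x)|}\bigg)^{-1/2}.
\]
We set $v(f,g)=0$ where $f(x)=g(x)$.

\begin{theorem}[Tail of the standardized error]\label{thm:free}
Let $\F$ be any real-valued class of pseudo-dimension $d$, let $P$ be arbitrary, and suppose $\tau\le1$. Let $\fh\in\argmin_{f\in\F}\sup_{g\in\F}\En v(f,g)$, and put $Z=|\fh(x)-f^*(x)|/\sigma(x)$, with $0/0=0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:free}
\E_x\min\{Z^{3/2},\,Z^{1/2},\,\tau^{-1/4}\}\lesssim\tau^{3/4}.
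\end{equation}
Consequently, for all $\lambda>0$,
\begin{equation}\label{eq:tail}
P(Z>\lambda)\lesssim\min\Big\{1,\ \max\big\{\tau^{3/4}\lambda^{-3/2},\ \tau^{3/4}\lambda^{-1/2},\ \tau\big\}\Big\}.
\end{equation}
Conversely, let $\F=\F_d$ with $d\le n$, and fix $\lambda>0$. For every estimator there are a target and a Gaussian noise law for which $\E P(Z>\lambda)$ is at least $c$ times the right side of \eqref{eq:tail}, with $d/n$ in place of $\tau$.
\end{theorem}

\begin{remark}
By \eqref{eq:free}, $\min\{Z,1\}$ has $L^{3/2}$ norm $\tilde O(\sqrt{d/n})$, which is the order achievable with known variances. For $q>3/2$, the case $\lambda=1$ shows that its $L^q$ norm can be as large as $c(d/n)^{3/(4q)}$. If $\F$ consists of the constants and $P(\sigma\le1)\ge m/n$, then \eqref{eq:free} gives both rates of \cite{cv} in their i.i.d.\ form.
\end{remark}

\subsection{General case}

We now drop all complexity assumptions. With $T$ ranging over finite values, define
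\[
\Phi_m=\sup_{s\le T\le\sbar}\,(s/T)^{3/2}\,\eps_m(T)^2 .
\]
Let $L=C_1\log^4n$, where $C_1$ is a sufficiently large universal constant.

\begin{theorem}[Minimax conditional risk of every class]\label{thm:main}
Let $\F$ be any nonempty class of functions into $[-1,1]$, let $P$ be atomless, and let $1\le s\le\sbar\le\infty$ with $s$ finite. Then
\[
c\,\Phi_{Cn}\ \le\ \M_n(s,\sbar)\ \le\ C\big(\Phi_{n/L}+s^2/n^2\big).
\]
The lower bound holds for Gaussian noise whose level takes at most two values in $[s,\sbar]$. The upper bound holds for every $P$. It is attained by the square-root ERM at scale $s$ over a net of $\F$ of radius $(\Phi_{n/L}+s^2/n^2)^{1/2}$.
\end{theorem}

\begin{remark}[On the gap between the bounds]
Let $\lambda\ge1$. If $\sbar=\infty$, then $\Phi_{m/\lambda}\le\lambda^{3/4}\Phi_m$, because $\eps_{m/\lambda}(T)=\eps_m(\sqrt\lambda\,T)$. If $\F$ is convex, then $h$ is nonincreasing, and so $\Phi_{m/\lambda}\le\lambda\Phi_m$. In either case
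\[
\Phi_n\lesssim\M_n(s,\sbar)\lesssim\Phi_n\log^4n+s^2/n^2 .
\]
For $s=1$ and $\sbar=\infty$ we have $\Phi_n=\sup_{0<m\le n}(m/n)^{3/4}\eps_m(1)^2$. This is the smallest majorant of the homoscedastic learning curve that nowhere decays faster than $n^{-3/4}$.
\end{remark}

The square-root loss is also near-optimal for individual noise laws. For a probability measure $\nu$ on $[1,\infty)$, put
\[
\phi_\nu=\int\phi_a\,d\nu(a),\qquad\nu_\alpha=\int a^{-\alpha}\,d\nu(a),\qquad T_\nu^2=\nu_1/\nu_{3/2}^2 .
\]

\begin{theorem}[Every Gaussian scale mixture]\label{thm:mix}
Let $\F$ be any nonempty class of functions into $[-1,1]$, and let $P$ be arbitrary. Suppose $\xi$ is independent of $x$ and has the known density $\phi_\nu$. Then
\[
c\,\eps_{Cn}(T_\nu)^2\le\inf_{\fh}\sup_{f^*\in\F}\E\|\fh-f^*\|^2\le C\big(\eps_{n/L}(T_\nu)^2+n^{-2}\big).
\]
The upper bound is attained by the square-root ERM at scale $1$ over a net, and $\nu$ enters only through the radius of the net. In pseudo-dimension $d$, the estimator of Theorem~\ref{thm:vc}(i), which does not use $\nu$, satisfies $\|\fh-f^*\|^2\lesssim T_\nu^2\tau$ with probability at least $1-\delta$.
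\end{theorem}

Finally, the exponent $3/2$ does not survive a weakening of Assumption~\ref{ass}. Let $M_n(T)$ be the minimax value of $\E\|\fh-f^*\|^2$ under $N(0,T^2)$ noise.

\begin{proposition}[Role of the noise assumption]\label{prop:shape}
Let $\F$ and $P$ be as in Theorem~\ref{thm:main}, and let $1\le T\le\sbar/3$. If the noise is only assumed conditionally symmetric, the minimax value of $\E R_1$ is at least $M_n(T)/(2T)$. If it is only assumed conditionally centered, that value is at least $M_n(T)/5$.
\end{proposition}

For general centered noise, the low-variance region is thus no easier than the noisiest one. An improvement requires further information, such as a model for the variance, as in \cite{source}, or a shape assumption, as here.

\section{Examples}

We evaluate the formulas in two cases.

\subsection{Smooth regression functions}
Let $P$ be uniform on $[0,1]^k$, and let $\F$ be the unit H\"older ball of smoothness $\beta$. The standard entropy bound and bump construction \cite{yb,tsy} give $h(\eps)\asymp\eps^{-k/\beta}$ for small $\eps$, with constants depending on $\beta$ and $k$. Hence $\eps_n(T)^2\asymp\min\{1,(T^2/n)^{2\beta/(2\beta+k)}\}$. The supremum in \eqref{eq:formula} is reached, up to constants, at $T=1$ or at $T=\sqrt n$. Therefore
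\[
\M_n(1,\infty)=\tilde\Theta\big(n^{-\min\{2\beta/(2\beta+k),\ 3/4\}}\big).
\]
For $\beta\le3k/2$, knowing the variance function would not improve the worst-case exponent. For $\beta>3k/2$, additional smoothness does not improve it unless one has information about the variance.

\subsection{A fraction of reliable labels}
In Theorem~\ref{thm:mix}, suppose $\nu(\{1\})\ge p$. Jensen's inequality gives $\nu_1\le\nu_{3/2}^{2/3}$, so $T_\nu^2\le p^{-4/3}$. Placing the remaining mass at $p^{-2/3}$ gives $T_\nu^2\ge p^{-4/3}/4$. So for every class, in the worst case and up to logarithms, $n$ labels of which an unmarked fraction $p$ is reliable are worth $np^{4/3}$ reliable labels.

\section{Discussion, Limitation, and Future Work}

Reweighting improves the conditional risk even when the inverse variance cannot be learned. Near-optimal weights are then given by the power $-3/2$ of each observation's own smoothed residual, and \eqref{eq:formula} says what they achieve for each class.

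The results have several limitations. We have not optimized the logarithmic factors. Theorem~\ref{thm:main} needs $s$ to be at least the bound on $\F$, and its net depends on $P$. Section~\ref{sec:free} removes both restrictions, but only in finite pseudo-dimension and for the standardized error. The minimax risk is a worst case over variance functions, including those whose low-variance region has small mass. The computational guarantee covers only convex classes of finite pseudo-dimension. We assume $f^*\in\F$ throughout, and we report no experiments. It remains open to find the analogue of \eqref{eq:formula} when $\sigma$ is restricted to an arbitrary given class.

\appendix
\section{Proofs and Discussions}

Let $\rho(u)=(1+u^2)^{1/4}$ and $\psi(u)=\rho'(u)=\frac u2(1+u^2)^{-3/4}$. For a bounded function $g$ on $\X$, put
\[
\ell_g=\rho(g(x)-\xi)-\rho(\xi),\qquad\dot\ell_g=g(x)\,\psi(g(x)-\xi),
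\]
\[
A(g)=\E\frac{g(x)^2}{(1+S)^{3/2}},\qquad B(g)=\E\frac{g(x)^2}{1+S}.
\]
The square-root ERM at scale $1$ minimizes $\En\ell_{f-f^*}$. Note that $\sqrt A$ is a seminorm and that $A(g)\le\|g\|^2$. We use the elementary bound
\begin{equation}\label{eq:log}
\frac{\log(1+z)}z\le\frac{C\log n}{1+z}+\frac1{n^2}\qquad(z\ge0),
\end{equation}
where the left side is $1$ at $z=0$. The first term suffices for $z\le n^4$. For larger $z$, use $\log(1+z)\le\sqrt z$.

\subsection{The Bernstein-type condition}

\begin{lemma}\label{lem:moments}
Let $g,g'$ take values in $[-2,2]$.
\begin{enumerate}
\item[(a)] $\E\ell_g\asymp\E\dot\ell_g\asymp A(g)$.
\item[(b)] $|\ell_g-\ell_{g'}|\lesssim|g(x)-g'(x)|$ and $\E(\ell_g-\ell_{g'})^2\lesssim B(g-g')\log n+n^{-2}$. The same holds for $\dot\ell$.
\item[(c)] $B(g)\le A(g)^{2/3}\|g\|^{2/3}$.
\item[(d)] $A(g)\gtrsim\E[g^2(1+\sigma)^{-3/2}]$. Hence $\|g\|^2\lesssim\sbar^{3/2}A(g)$ if $\sigma\le\sbar$ and $1\le\sbar<\infty$.
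\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|t|\le2$. The mean value theorem for $z\mapsto(1+z)^{1/4}$ gives
\[
\E[\psi(t-\xi)\mid x,S]=\frac{\rho(t+S)-\rho(t-S)}{2S}=\frac t2(1+z)^{-3/4}
\]
for some $z$ between $(S-t)^2$ and $(S+t)^2$. The last expression is also valid for $S=0$. Since $1+z\asymp(1+S)^2$, it is $t(1+S)^{-3/2}$ times a factor between two positive constants. For $\dot\ell_g$, set $t=g(x)$ and multiply by $g(x)$. For $\ell_g$, integrate over $t$ from $0$ to $g(x)$.

(b) For $|t|\le2$ we have $|\psi(t-\xi)|+|\psi'(t-\xi)|\lesssim(1+|\xi|)^{-1/2}$. Both increments are therefore at most $C|g(x)-g'(x)|(1+|\xi|)^{-1/2}$. Now use $\E[(1+|\xi|)^{-1}\mid x,S]=\log(1+S)/S$ and \eqref{eq:log}.

(c) Apply H\"older's inequality to $g^2/(1+S)=\big(g^2(1+S)^{-3/2}\big)^{2/3}(g^2)^{1/3}$.

(d) Since $\E[S\mid x]\le\sqrt3\,\sigma(x)$, Jensen's inequality gives $\E[(1+S)^{-3/2}\mid x]\ge(1+\sqrt3\,\sigma(x))^{-3/2}$.
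\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}

We may assume $\tau\le1$, since the left side of \eqref{eq:vc} is at most $4$. Then $\tau\le r$. By Lemma~\ref{lem:moments}(b), Lemma~\ref{lem:dev} applies to $\{\ell_{f-f^*}\}\cup\{\dot\ell_{f-f^*}\}$. So with probability at least $1-\delta$, for all $g=f-f^*$ with $f\in\F$,
\begin{equation}\label{eq:dev}
|(\En-\E)\ell_g|+|(\En-\E)\dot\ell_g|\lesssim\sqrt{\tau B(g)}+\tau .
\end{equation}
Parts (c) and (d) of Lemma~\ref{lem:moments} give $B(g)\lesssim A(g)^{2/3}$, and also $B(g)\lesssim\sbar^{1/2}A(g)$ if $\sbar<\infty$. By Young's inequality, the deviations in \eqref{eq:dev} are at most $\kappa A(g)+C_\kappa r$ for any constant $\kappa>0$. With $\kappa$ small, part (a) yields
\begin{equation}\label{eq:sandwich}
cA(g)-Cr\le\En\ell_g\le CA(g)+Cr,\qquad\En\dot\ell_g\ge cA(g)-Cr .
\end{equation}

(i) We have $\En\ell_{\fh-f^*}\le0$, so $A(\fh-f^*)\lesssim r$. Apply Lemma~\ref{lem:moments}(d).

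(ii) Put $g_j=f_j-f^*$, $e_j=\En\ell_{g_j}$ and $\Gamma_j=\En\dot\ell_{g_j}$. Since $|\psi|\le1/2$, we have $|\Gamma_j|\le1$. Concavity of $z\mapsto(1+z)^{1/4}$ gives, for every $f\in\F$,
\[
\En\ell_{f-f^*}\le e_j+\frac1{4n}\sum_iw_{j,i}\big[(y_i-f(x_i))^2-(y_i-f_j(x_i))^2\big].
\]
The right side is minimized by $f_{j+1}$. At $f=f_j-\lambda g_j$, which lies in $\F$ for $\lambda\in[0,1]$, it is at most $e_j-\lambda\Gamma_j+\lambda^2$. Hence $e_{j+1}\le e_j-(\Gamma_j)_+^2/4$.

By \eqref{eq:sandwich}, $\Gamma_j\ge c(e_j-C'r)$ for a constant $C'$. So $u_j=(e_j-C'r)_+$ satisfies $u_{j+1}\le(u_j-c'u_j^2)_+$. Whenever $u_{j+1}>0$, this implies $1/u_{j+1}\ge1/u_j+c'$. Thus $u_j\le1/(c'j)$, and \eqref{eq:sandwich} gives $A(g_j)\lesssim r+1/j$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

(i) By the Varshamov--Gilbert bound, there are $\max\{2,2^{d/8}\}$ or more sign vectors in $\{\pm1\}^d$ that differ pairwise in at least $d/8$ coordinates. Multiplying them by $2\eps$ shows that $h(\eps)\gtrsim d$ for $\eps\le1/2$. Hence $\eps_{Cn}(T)^2\gtrsim\min\{1,T^2d/n\}$. Apply the lower bound of Theorem~\ref{thm:main}, proved below, with $T=\min\{\sbar,\sqrt{n/d}\}$.

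(ii) Take $f^*=0$ and $T=\sbar$. By Lemma~\ref{lem:hide}, the worst-case risk is at least $p\,\E\fh^2$, computed under independent noise with density $\pi=p\phi_1+(1-p)\phi_T$. In this model the weights are independent of $\xi_1,\dots,\xi_n$, so we condition on them.

For the squared loss take $p=1/2$, and normalize so that $\sum_i\omega_i=1$. By symmetry, with probability at least $1/2$ the observations drawn from $\phi_T$ carry at least half of $\sum_i\omega_i^2\ge1/n$. Given such an assignment, the weighted mean is a centered Gaussian with variance at least $T^2/(2n)$. Since $T^2\le n$, clipping it to $[-1,1]$ leaves $\E\fh^2\gtrsim T^2/n$.

For a general convex loss take $p=1/(2T)$. Since $\phi_1\le T\phi_T$, we have $\phi_T/2\le\pi\le2\phi_T$. Let $Q$ be the odd increasing map that carries $\phi_T$ to $\pi$, so that $Q'(z)=\phi_T(z)/\pi(Q(z))$. We claim that $Q'\ge1/4$. Put $G(z)=\int_z^\infty\phi_T$. For $z\ge0$ and $u=Q(z)$ we have $G(z)=\int_u^\infty\pi\ge G(u)/2$. The function $\phi_T\circ G^{-1}$ is concave and increasing on $[0,1/2]$ and vanishes at zero. Therefore $\phi_T(z)\ge\phi_T(u)/2\ge\pi(u)/4$, which proves the claim.

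Write the noise vector as $Q(W)$, where $W\sim N(0,T^2I_n)$. Here $Q$ and scalar shifts act coordinatewise. Let $\Psi'_-$ be the left derivative, and let $D=\{u\in\mathbb R^n:\sum_i\omega_i\Psi'_-(u_i)\le0\}$. This set is closed under decreasing any coordinate. For $|\theta|<1$, we have $\fh\le\theta$ exactly when $Q(W)-\theta\in D$. Put $t=T/(8\sqrt n)$. The claim gives $Q(W-4t)\le Q(W)-t$ and $Q(W+4t)\ge Q(W)+t$. Hence
\[
\Pr(-t<\fh\le t)\le\Pr(Q(W-4t)\in D)-\Pr(Q(W+4t)\in D)\le\frac{4t\sqrt n}T=\frac12,
\]
by Pinsker's inequality for the laws of $W\pm4t$. So $p\,\E\fh^2\ge pt^2/2\gtrsim T/n$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Put $\eta=\sqrt\tau\in[n^{-1/2},1]$. Fix $f\in\F$ and write $g=f-f^*$. Where $g(x)\ne0$, we have $v(f,f^*)=K(\xi/g(x))$ with
\[
K(u)=\sgn(\tfrac12-u)\,\big(\eta+\min\{|u|,|u-1|\}\big)^{-1/2}.
\]

\paragraph{Moments} Given $(x,S)$, the variable $u=\xi/g(x)$ is uniform on $[-b,b]$, where $b=S/|g(x)|$. Define
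\[
\mu(b)=(1+b)^{-1}(\eta+b)^{-1/2},\qquad\Theta(f)=\E[\mu(b)\,\ind\{g(x)\ne0\}].
\]
Since $K(1-u)=-K(u)$, the integral of $K$ over $[-b,b]$ equals its integral over $[-b,\min\{b,1-b\}]$. This interval has length $\min\{2b,1\}$, and $K\ge(\eta+b)^{-1/2}$ in its interior. So the conditional mean of $K(u)$ is at least $\mu(b)/2$. This is also true for $b=0$.

Next, $K(u)^2\le(\eta+|u|)^{-1}+(\eta+|u-1|)^{-1}$. The second term has no larger mean than the first, because $[-b,b]$ is centered at zero. By \eqref{eq:log}, the conditional mean of $K(u)^2$ is at most
\[
\frac{2\log(1+b/\eta)}b\lesssim\frac{\log n}{\eta+b}+\frac1n .
\]
Moreover, $(\eta+b)^{-1}$ is at most $2\eta^{-1/2}\mu(b)$ for $b\le1$, and at most $2\mu(b)^{2/3}$ for $b\ge1$. Jensen's inequality now gives
\[
\E v(f,f^*)\ge\tfrac12\Theta(f),\qquad\E v(f,f^*)^2\lesssim\big(\eta^{-1/2}\Theta(f)+\Theta(f)^{2/3}\big)\log n+\frac1n .
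\]

\paragraph{Complexity} Fix $(x,y)$. As a function of $g(x)$, the vote is monotone on each open interval cut out by the points $0,\xi,2\xi$. Each of its superlevel sets is thus a union of at most seven intervals, and membership is decided by at most $14$ comparisons of $f(x)$ with fixed thresholds. On a finite subclass these comparisons can all be made strict by perturbing the thresholds. If the votes shatter $M\ge d$ points, Sauer's lemma gives $2^M\le(14eM/d)^d$, so $M\lesssim d$. Hence $\{\sqrt\eta\,v(f,f^*):f\in\F\}$ has values in $[-1,1]$ and pseudo-dimension at most $Cd$.

\paragraph{Upper bound} Note that $\tau\eta^{-1/2}=\tau^{3/4}$. By Lemma~\ref{lem:dev} and Young's inequality, with probability at least $1-\delta$, for all $f\in\F$,
\[
\En v(f,f^*)\ge\tfrac12\Theta(f)-C\sqrt{\tau^{3/4}\Theta(f)}-C\tau^{1/2}\Theta(f)^{1/3}-C\tau^{3/4}\ge\tfrac14\Theta(f)-C'\tau^{3/4}.
\]
Since $v$ is antisymmetric, this implies $\sup_f\En v(f^*,f)\le C'\tau^{3/4}$. By the definition of $\fh$, we get $\En v(\fh,f^*)\le C'\tau^{3/4}$, and therefore $\Theta(\fh)\lesssim\tau^{3/4}$.

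Markov's inequality gives $\Pr(S\le3\sigma(x)\mid x)\ge2/3$. Since $\mu$ is decreasing, $\Theta(\fh)\ge\frac23\E_x\mu(3/Z)$. Finally, $\mu(3/Z)\asymp\min\{Z^{3/2},Z^{1/2},\eta^{-1/2}\}$. This proves \eqref{eq:free}, and \eqref{eq:tail} follows by Markov's inequality.

\paragraph{Lower bound} For a large constant $C_0\ge2$, put
\[
T=C_0\sqrt{n/d},\qquad a=\min\{T,1/(2\lambda)\},\qquad p=\tfrac12\max\big\{a^{3/2}T^{-3/2},\ a^{1/2}T^{-3/2},\ T^{-2}\big\}\le\tfrac12 .
\]
Let $\pi=p\phi_a+(1-p)\phi_T$. We claim that $\mathsf H^2=\int\big(\sqrt{\pi(\cdot-2)}-\sqrt\pi\big)^2\lesssim T^{-2}$. If $p=T^{-2}/2$, this follows from joint convexity of the squared Hellinger distance. Otherwise, we bound $\mathsf H^2$ by the $\chi^2$-divergence and use $\pi\ge\phi_T/2$:
\[
\mathsf H^2\lesssim p^2I+T^{-2},\qquad I=\int\frac{(\phi_a(\cdot-2)-\phi_a)^2}{\phi_T}.
\]
If $a\ge1$, then $p^2=a^3/(4T^3)$. The bound $\phi_T\ge(a/T)\phi_a$ gives $I\le(T/a)(e^{4/a^2}-1)\lesssim T/a^3$. If $a<1$, then $p^2=a/(4T^3)$, and $I\lesssim T/a$ follows from
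\[
\int\frac{\phi_a(\cdot-t)^2}{\phi_T}=\frac{T^2}{a\sqrt{2T^2-a^2}}\exp\Big(\frac{t^2}{2T^2-a^2}\Big),\qquad t\in\{0,2\}.
\]
This proves the claim.

Consider targets in $\{\pm1\}^d\subset\F_d$ and independent noise with density $\pi$. Flipping one cell changes the law of the sample by at most $Cn/(dT^2)\le1/4$ in squared Hellinger distance, and so by at most $1/2$ in total variation. For each $x$, pair the targets that differ only on the cell of $x$, as in Assouad's lemma. For one member of each pair, $\fh(x)$ is at distance at least $1$ from the target value. Averaging over pairs and over $x$ shows that some target has $\E P(|\fh-f^*|\ge1)\ge1/4$.

By Lemma~\ref{lem:hide}, some Gaussian noise law then has $\E P(|\fh-f^*|\ge1,\ \sigma\le a)\ge p/5$. On this event $Z\ge2\lambda$, and $p$ has the required order. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Divide $y$ and $\F$ by $s$. This keeps $\F$ inside $[-1,1]$, replaces $(s,\sbar)$ by $(1,\sbar/s)$, and divides $\M_n$ and $\Phi_m$ by $s^2$. So we may assume $s=1$.

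\paragraph{Lower bound} Fix a finite $T\in[1,\sbar]$. Let $\nu$ put mass $p=T^{-3/2}/2$ at $1$ and the remaining mass at $T$. Then $\nu_1\ge1/T$ and $\nu_{3/2}\le2T^{-3/2}$, so $T_\nu\ge T/2$. Lemmas~\ref{lem:hide} and~\ref{lem:fano} give
\[
\M_n(1,\sbar)\ge c\,p\,\eps_{Cn}(T/2)^2=\tfrac c2\,T^{-3/2}\eps_{4Cn}(T)^2 .
\]
Take the supremum over $T$.

\paragraph{Upper bound} Put $m=n/L$ and $r=\Phi_m+n^{-2}$. For $\eps\ge\sqrt r$, choose $T=\min\{\sbar,(\eps^2/r)^{2/3}\}\in[1,\sbar]$. Then $\eps^2\ge rT^{3/2}>\eps_m(T)^2$. By the definition of $\eps_m(T)$,
\begin{equation}\label{eq:entropy}
h(\eps)<\frac{m\eps^2}{T^2}\le m\Big(r^{4/3}\eps^{-2/3}+\frac{\eps^2}{\sbar^2}\Big).
\end{equation}
Let $N$ be a $\sqrt r$-net of $\F$. It is finite by \eqref{eq:entropy} and Lemma~\ref{lem:local}. It contains a point $f_0$ with $A(f_0-f^*)\le\|f_0-f^*\|^2\le r$. We check the hypothesis of Lemma~\ref{lem:chain}, in its notation, with $\eps_0=\sqrt r$ and $a_0=r$.

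Fix $a\ge r$ and $\eps\ge\sqrt r$, and let $D\le2$ be the diameter of $N_a$. If $\eps\ge D$, then $H(a,\eps)=0$ and there is nothing to check. Otherwise, sum the two geometric series that come from Lemma~\ref{lem:local} and \eqref{eq:entropy}:
\[
H(a,\eps)\lesssim m\big(r^{4/3}\eps^{-2/3}+D^2/\sbar^2\big).
\]
The first term in the bracket is at most $\min\{a,\ a^{4/3}\eps^{-2/3}\}$. The second vanishes if $\sbar=\infty$. If $\sbar<\infty$, Lemma~\ref{lem:moments}(d) gives $D^2\lesssim\sbar^{3/2}a$. Hence $D^2/\sbar^2\lesssim a$, and also
\[
D^2/\sbar^2=(D^2/\sbar^{3/2})^{4/3}D^{-2/3}\lesssim a^{4/3}\eps^{-2/3}.
\]
Together with Lemma~\ref{lem:moments}(c), this shows that
\[
H(a,\eps)\lesssim m\min\{a,\ a^{4/3}\eps^{-2/3}\},\qquad V(a,\eps)\le(4a)^{2/3}(2\eps)^{2/3}.
\]
The powers of $\eps$ cancel, so $H(a,\eps)\big(a+V(a,\eps)\big)\lesssim ma^2$. This is \eqref{eq:hyp} when $C_1$ is large enough.

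Thus $R_1(\fh)\lesssim A(\fh-f^*)\lesssim r$ with probability at least $1-n^{-2}$. Since always $R_1(\fh)\le4$, we get $\E R_1(\fh)\lesssim r$. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}

The lower bound is Lemma~\ref{lem:fano}. For the upper bounds, take $S$ independent of $x$. Then $A(g)=q\|g\|^2$ and $B(g)=q'\|g\|^2$, where
\[
q=\E(1+S)^{-3/2}\le q'=\E(1+S)^{-1}.
\]
Jensen's inequality within each Gaussian component gives $q\gtrsim\nu_{3/2}$. Also $q'\le\E S^{-1}=2\phi_\nu(0)\le\nu_1$. So $q'/q^2\lesssim T_\nu^2$.

Put $m=n/L$, $\eps_0^2=\eps_m(T_\nu)^2+n^{-2}$ and $a_0=q\eps_0^2$. For $\eps\ge\eps_0$ we have $h(\eps)<m\eps^2/T_\nu^2$. An $\eps_0$-net $N$ is therefore finite, and $N_{a_0}$ is nonempty. The set $N_a$ has squared diameter at most $4a/q$. By Lemma~\ref{lem:local},
\[
H(a,\eps)\lesssim\frac{ma}{qT_\nu^2},\qquad a+V(a,\eps)\le\frac{5aq'}q .
\]
The product is at most $Cma^2$. Lemma~\ref{lem:chain} gives $\|\fh-f^*\|^2\lesssim\eps_0^2$ with probability at least $1-n^{-2}$, which proves the upper bound.

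In pseudo-dimension $d$, apply \eqref{eq:dev} to $g=\fh-f^*$. It gives $q\|g\|^2\lesssim\sqrt{\tau q'}\,\|g\|+\tau$. Hence $\|g\|^2\lesssim\tau q'/q^2\lesssim T_\nu^2\tau$. \qed

\subsection{Proof of Proposition~\ref{prop:shape}}

For $p=1/(2T)$, write $\phi_T=p\phi_1+(1-p)\pi$. Since $\phi_1\le T\phi_T$, the function $\pi$ is a symmetric density, and its variance is at most $2T^2$. Lemma~\ref{lem:hide} gives the first claim.

For the second claim, consider
\[
y\mid x\ \sim\ \tfrac12N(0,4)+\tfrac12N(2f^*(x),4T^2).
\]
Such data can be generated from data with $N(0,T^2)$ noise without knowing $f^*$. Their minimax risk is thus at least $M_n(T)$. The conditional mean is $f^*(x)$, and the conditional variance is at most $5T^2$. For $|t|\le1$ we have
\[
\tfrac12\phi_2\ge\tfrac14e^{-1/6}\phi_1(\cdot-t)\ge\tfrac15\phi_1(\cdot-t).
\]
So the noise is a mixture of $N(0,1)$, with weight $1/5$, and a centered law of variance at most $9T^2$. Apply Lemma~\ref{lem:hide}. \qed

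\section{Technical Lemmas}

The first lemma is standard. By Haussler's bound \cite{haussler}, its entropy condition holds for classes with values in $[-1,1]$ and pseudo-dimension at most $Cd$. The condition is preserved by pointwise $C$-Lipschitz transformations.

\begin{lemma}[Relative deviations]\label{lem:dev}
Let $\mathcal Z$ be a class of functions bounded by $C$. Suppose that its $L^2(Q)$ covering numbers are at most $(C/\eps)^{Cd}$ for every probability measure $Q$ and every $\eps\le1$. Put $\tau_0=\tau/\log n$. With probability at least $1-\delta$,
\[
|(\En-\E)\zeta|\lesssim\sqrt{\tau_0\,\E\zeta^2}+\tau_0\qquad\text{for all }\zeta\in\mathcal Z .
\]
\end{lemma}

\begin{proof}
For $u\ge1/n$, let $W_u$ be the supremum of $|(\En-\E)\zeta|$ over those $\zeta$ with $\E\zeta^2\le u$. The maximal inequality for VC-type classes \cite[Proposition 2.1]{gg} gives $\E W_u\lesssim\sqrt{ud\log(n)/n}+d\log(n)/n$. Talagrand's inequality \cite{tal} gives $W_u\lesssim\E W_u+\sqrt{ut/n}+t/n$ with probability at least $1-e^{-t}$, for $t\ge1$. Take a union bound over the $O(\log n)$ relevant values $u=2^j/n$.
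\end{proof}

\begin{lemma}[From local to global entropy]\label{lem:local}
If $E\subseteq\F$ is $\eps$-separated and has diameter at most $D$, then
\[
\log|E|\le\sum_{j\ge0:\ 2^j\eps<D}h(2^j\eps).
\]
\end{lemma}

\begin{proof}
Let $E'$ be a $2\eps$-net of $E$, and assign each point of $E$ to a point of $E'$ within distance $2\eps$. Points with the same assignment have pairwise distances in $(\eps,4\eps]$. So $|E|\le e^{h(\eps)}|E'|$. Repeat until the separation reaches $D$, at which stage one point remains.
\end{proof}

\begin{lemma}[Chaining with two norms]\label{lem:chain}
Let $\F$ have values in $[-1,1]$, and let $N\subseteq\F$ be finite and $\eps_0$-separated, with $\eps_0\ge1/n$. Put $N_a=\{f\in N:A(f-f^*)\le a\}$, and suppose $N_{a_0}\ne\emptyset$ for some $a_0>0$. Let $H(a,\eps)$ be the logarithm of the largest size of an $\eps$-separated subset of $N_a$, and let
\[
V(a,\eps)=\max\{B(f-f'):\ f,f'\in N_a,\ \|f-f'\|\le2\eps\}.
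\]
Suppose that, for a sufficiently small universal constant $c_0$,
\begin{equation}\label{eq:hyp}
H(a,\eps)\big(a+V(a,\eps)\big)\le\frac{c_0\,na^2}{\log^4n}\qquad\text{for all }a\ge a_0,\ \eps\ge\eps_0 .
\end{equation}
Then, with probability at least $1-n^{-2}$, the square-root ERM at scale $1$ over $N$ satisfies $A(\fh-f^*)\lesssim a_0$.
\end{lemma}

\begin{proof}
Consider the values $a=2^ia_0$, $i\ge0$, up to the first one that is at least $4$. For that last value $N_a=N$. We show that with probability at least $1-n^{-2}$, for all these $a$,
\begin{equation}\label{eq:osc}
\max_{f,f'\in N_a}\big|(\En-\E)(\ell_{f-f^*}-\ell_{f'-f^*})\big|\le C\sqrt{c_0}\,a .
\end{equation}
This is trivial if $|N_a|=1$. Otherwise $H(a,\eps_0)\ge\log2$, and \eqref{eq:hyp} forces $a\ge1/n$. So only $O(\log n)$ values of $a$ need attention.

Fix one of them. Write $H_j=H(a,2^j\eps_0)$ and $V_j=V(a,2^j\eps_0)$. Let $J\lesssim\log n$ be the first index with $H_J=0$, and let $N^j$ be a $2^j\eps_0$-net of $N_a$. Then $N^0=N_a$, and $N^J$ is a single point. For $j<J$, link each point of $N^j$ to a point of $N^{j+1}$ within distance $2^{j+1}\eps_0$.

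There are at most $e^{H_j}$ links at level $j$. By Lemma~\ref{lem:moments}(b) and $a\ge1/n$, the increment of $\ell$ along such a link is bounded by $C$ and has second moment at most $C(a+V_j)\log n$. Apply Bernstein's inequality to each link with failure probability $e^{-H_j-C\log n}$. A union bound over links, levels and values of $a$ costs at most $n^{-2}$. Since $H_j\ge\log2$, we have $H_j+C\log n\lesssim H_j\log n$. So every link at level $j$ has deviation at most
\[
C\sqrt{\frac{H_j(a+V_j)\log^2n}n}+\frac{CH_j\log n}n\le\frac{C\sqrt{c_0}\,a}{\log n},
\]
by \eqref{eq:hyp}. Summing along the chains from $f$ and $f'$ to $N^J$ proves \eqref{eq:osc}.

Now take $f_0\in N_{a_0}$, and let $a$ be the smallest of our values with $\fh\in N_a$. If $a=a_0$ we are done. Otherwise $A(\fh-f^*)>a/2$. Lemma~\ref{lem:moments}(a) and \eqref{eq:osc} give
\[
0\ge\En(\ell_{\fh-f^*}-\ell_{f_0-f^*})\ge ca-Ca_0-C\sqrt{c_0}\,a .
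\]
For small $c_0$ this implies $a\lesssim a_0$.
\end{proof}

\begin{lemma}[Hiding the low-variance region]\label{lem:hide}
Let $P$ be atomless. Fix a target $f^*$, an estimator $\fh$, a measurable function $\Lambda\ge0$, and $p\in[0,1]$. Let $K_1,K_2$ be conditional noise laws, where $K_1$ has standard deviation at most $a$ at every $x$. For measurable $E\subseteq\X$, let $\E_E$ refer to noise $K_1$ on $E$ and $K_2$ elsewhere. Let $\E_{\rm mix}$ refer to noise $pK_1+(1-p)K_2$. Then, for an independent test point $x$,
\[
\sup_E\E_E\big[\Lambda(\fh(x)-f^*(x))\,\ind\{\sigma(x)\le a\}\big]\ge p\,\E_{\rm mix}\,\Lambda(\fh(x)-f^*(x)).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\Lambda$ is bounded. Split $\X$ into $M$ cells of equal mass, and put each cell into $E$ independently with probability $p$. As $M\to\infty$, the probability that the test point and all training covariates lie in different cells tends to one. Given such covariates, their memberships in $E$ are independent Bernoulli$(p)$ variables. The training labels then follow the mixed model, and independently of them $x\in E$ with probability $p$. Finally, $x\in E$ implies $\sigma(x)\le a$, and the supremum over $E$ is at least the average.
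\end{proof}

\begin{lemma}[Information in a Gaussian scale mixture]\label{lem:fano}
For every probability measure $\nu$ on $[1,\infty)$ and every $|t|\le2$,
\begin{equation}\label{eq:chi}
\int\frac{(\phi_\nu(\cdot-t)-\phi_\nu)^2}{\phi_\nu}\lesssim\frac{t^2}{T_\nu^2}.
\end{equation}
Consequently, if $\F$ has values in $[-1,1]$ and $\xi\sim\phi_\nu$ is independent of $x$, then every estimator satisfies $\sup_{f^*\in\F}\E\|\fh-f^*\|^2\gtrsim\eps_{Cn}(T_\nu)^2$.
\end{lemma}

\begin{proof}
Put $\Delta_a=\phi_a(\cdot-t)-\phi_a$. For $a\ge1$ we have $\int\Delta_a^2/\phi_a=e^{t^2/a^2}-1\lesssim t^2/a^2$. Let $a_*$ be a median of the probability measure $a^{-1}d\nu(a)/\nu_1$. We split the mixture at $a_*$.

For $a\le a_*\le a'$ we have $\phi_{a'}\ge(a/a')\phi_a$. Integrating over $a'\ge a_*$ gives $\phi_\nu\ge\frac12\nu_1a\,\phi_a$. Minkowski's inequality then yields
\[
\Big\|\int_{a\le a_*}\Delta_a\,d\nu\Big\|_{L^2(1/\phi_\nu)}\lesssim\int\frac{|t|}{a\sqrt{\nu_1a}}\,d\nu=\frac{|t|}{T_\nu}.
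\]
For the remaining scales, the Cauchy--Schwarz inequality gives, pointwise,
\[
\Big(\int_{a>a_*}\Delta_a\,d\nu\Big)^2\le\phi_\nu\int_{a>a_*}\frac{\Delta_a^2}{\phi_a}\,d\nu .
\]
The squared $L^2(1/\phi_\nu)$ norm of this part is therefore at most $Ct^2\nu_1/a_*$. The scales below the median give $\nu_{3/2}\ge\frac12\nu_1a_*^{-1/2}$, which says that $\nu_1/a_*\le4/T_\nu^2$. This proves \eqref{eq:chi}.

Now let $\eps>0$ satisfy $Cn\eps^2\le T_\nu^2h(\eps)$. Choose $M\ge2$ functions in $\F$ with pairwise distances in $(\eps,4\eps]$ and $\log M\ge Cn\eps^2/T_\nu^2$. The Kullback--Leibler divergence is at most the $\chi^2$-divergence. So by \eqref{eq:chi}, if $C$ is large, the laws of the sample under any two of these targets have divergence at most $(\log M)/20$. By Fano's inequality for $M\ge3$, and Pinsker's inequality for $M=2$, every test among them has average error at least $0.3$. Every estimator thus has worst-case risk at least $0.3\,(\eps/2)^2$. Take the supremum over $\eps$.
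\end{proof}

\end{document}
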